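# A Short Proof of the Error Bounds for Combining Experimental and Historical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) estimate a treatment effect by a weighted average of an unbiased experimental estimator and a possibly biased one that borrows historical controls. Their two main theorems bound the excess mean squared error (MSE) of a non-pessimistic and a pessimistic choice of the weight. We derive both theorems from one short argument: write down the first-order condition for the weight and complete a square. The only probabilistic estimate needed is the variance of a sample covariance, which we bound by counting pairs. The argument keeps the leading terms of both theorems and improves their remainder from order $n^{-3/2}$ to order $n^{-2}$, with an explicit constant.

## 1 Introduction

**Motivation.** Historical control data can reduce the variance of an A/B test, at the price of an unknown bias $b_h$. Li et al. (2024) choose a weight $w$ on the experimental estimator by minimizing an estimated MSE. Their non-pessimistic weight $\widehat w$ estimates $b_h^2$ by $\widehat b_h^2$. Their pessimistic weight $\widehat w_U$ uses $(|\widehat b_h|+U)^2$, where $U$ is an error bar that fails with probability at most $\alpha$. Their Theorems 1 and 2 bound the excess MSE over the oracle weight $w^*$ by, respectively,

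$$
\mathbb E\big[\{(1-w^*)^2-(1-\widehat w)^2\}(\widehat b_h^2-b_h^2)\big]+O\Big(\frac{R_{\max}^2}{\epsilon^2n_{\min}^{3/2}}\Big),\tag{1}
$$

$$
(1-w^*)^2\,\mathbb E\big[(|\widehat b_h|+U)^2-b_h^2\big]+O\Big(\frac{R_{\max}^2}{\epsilon^2n_{\min}^{3/2}}\Big)+O\Big(\alpha\Big[b_h^2+\frac{R_{\max}^2}{\epsilon^2n_{\min}}\Big]\Big).\tag{2}
$$

Here $R_{\max}$ bounds the rewards, $\epsilon$ measures overlap, and $n_{\min}$ is the smaller sample size.

**Challenge.** The weight is random and depends on the variance estimates. The original proofs handle this by approximating the whole MSE curve. They expand it into three variances and a covariance and bound four estimation errors. Then, separately for each estimator, they pass through a criterion that is partly true and partly estimated.

**Contributions.** We work with the slope of the curve. The slope of the variance is twice a single covariance, which is affine in $w$. Its estimation error at a random weight is therefore controlled by its errors at $w=0$ and $w=1$.

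**Methodologically,** this gives one argument for every nonnegative estimate of $b_h^2$. The core of the proof is the three displays (8)–(10) in Appendix A. No result of Li et al. (2024) is used.

**Theoretically,** the same argument yields stronger bounds than (1) and (2); see Table 1.

*Table 1: Comparison of the two proofs.*

| | Li et al. (2024) | This paper |
|---|---|---|
| Main arguments | one per estimator | one |
| Intermediate criteria | two | none |
| Probabilistic input | four error bounds, via raw moments and squared means | one variance bound, via counting pairs |
| Remainder | $O(R_{\max}^2\epsilon^{-2}n_{\min}^{-3/2})$ | $576R_{\max}^2\epsilon^{-2}n_{\min}^{-2}$ |
| Cost of a failed error bar | last term of (2) | $\alpha b_h^2$ |

## 2 Related Work

**Combining estimators.** Minimum-MSE weighting goes back at least to Bates and Granger (1969). The work closest to ours falls into three groups.

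1. **Estimated MSE matrices.** Lavancier and Rochet (2016) bound the distance to the oracle combination in terms of the relative error of an estimated MSE matrix.
2. **Borrowing from biased sources.** Cheng and Cai (2021) and Tang et al. (2026) construct weights that adapt to the bias. Oberst et al. (2022) bound the worst-case MSE of the plug-in weight without sample splitting. Zhang et al. (2026) study sample-split weights as the number of past experiments grows.
3. **Pessimistic weights.** The estimators and the bounds (1)–(2) are due to Li et al. (2024), whose proofs are the only ones we know for these bounds. Wu et al. (2025) study a different estimator, based on a learned weight function.

**Fast rates from convexity.** Absorbing a linear error into a negative quadratic term is a familiar device in least squares and aggregation (Lee et al., 1998; Liang et al., 2015; Bellec, 2018). Belomestny et al. (2022) obtain fast rates for empirical variance minimization over convex classes by means of covering nets. The counting of pairs in Lemma 1 is the classical variance calculation for U-statistics (Hoeffding, 1948).

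**Pessimism.** Our passage from Theorem 1 to Theorem 2 uses the standard observation that the error at the selected action has a favorable sign (Jin et al., 2021; Li et al., 2024).

*Remark 1.* None of these devices is new. Our contribution is to show that they prove (1) and (2) together in a few lines, with a smaller remainder.

## 3 Estimators in the Non-dynamic Setting

**Summary.** This section recalls the sample-split estimators to which (1) and (2) refer.

**Data.** The experimental dataset $\mathcal D_e$ consists of i.i.d. context-action-reward triplets $(S_e,A_e,R_e)$ with $A_e\in\{0,1\}$. The historical dataset $\mathcal D_h$ is independent of it and consists of i.i.d. pairs $(S_h,R_h)$. Each dataset is cut into two halves, of size $m_e\ge2$ and $m_h\ge2$ respectively, so that $n_{\min}=2\min(m_e,m_h)$. The first halves determine the weight, and the second halves determine the estimators being weighted.

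**Objective.** Let $r_e^*(a,s)$ and $r_h^*(s)$ be the conditional mean rewards. Let $\pi^*(a|s)$ be the propensity score, and $\mu^*$ the density of the law of $S_e$ with respect to that of $S_h$. The target and the mean reward shift are

$$
\tau_e=\mathbb E[r_e^*(1,S_e)-r_e^*(0,S_e)],\qquad b_h=\mathbb E[r_e^*(0,S_e)-r_h^*(S_e)].
$$

**Two base estimators.** Fix working models $r_e,r_h,\pi,\mu$ for these four functions, and put

$$
\phi_a=r_e(a,S_e)+\frac{\mathbb I(A_e=a)}{\pi(a|S_e)}[R_e-r_e(a,S_e)],
$$

$$
\psi_e=\phi_1-\phi_0,\qquad \psi_{h,1}=\phi_1-r_h(S_e),\qquad \psi_{h,2}=\mu(S_h)[R_h-r_h(S_h)].
$$

**Definition 1 (Weighted estimator).** With bars denoting second-half averages,

$$
\widehat\tau_e=\overline{\psi_e},\qquad \widehat\tau_h=\overline{\psi_{h,1}}-\overline{\psi_{h,2}},\qquad \widehat\tau_w=w\widehat\tau_e+(1-w)\widehat\tau_h,\quad w\in[0,1].
$$

The oracle weight $w^*$ minimizes $\mathrm{MSE}(\widehat\tau_w)=\mathbb E(\widehat\tau_w-\tau_e)^2$ over $[0,1]$.

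**The estimated weights.** Each statistic above is an experimental average plus a historical average. For two such statistics, independence gives

$$
\mathrm{Cov}\big(\overline{X_e}+\overline{X_h},\ \overline{Y_e}+\overline{Y_h}\big)=\frac{\mathrm{Cov}(X_e,Y_e)}{m_e}+\frac{\mathrm{Cov}(X_h,Y_h)}{m_h}.\tag{3}
$$

Substituting first-half sample covariances on the right defines a symmetric bilinear form $\widehat{\mathrm{Cov}}$, and hence $\widehat{\mathrm{Var}}$. Let $\widehat b_h$ be the first-half version of $\widehat\tau_h-\widehat\tau_e$.

**Definition 2 (Plug-in weight).** For a first-half statistic $B\ge0$, let

$$
\widehat w(B)\in\operatorname*{arg\,min}_{w\in[0,1]}\ \big\{\widehat{\mathrm{Var}}(\widehat\tau_w)+(1-w)^2B\big\}.\tag{4}
$$

The non-pessimistic weight is $\widehat w=\widehat w(\widehat b_h^2)$. The pessimistic weight is $\widehat w_U=\widehat w\big((|\widehat b_h|+U)^2\big)$, where the first-half statistic $U\ge 0$ satisfies

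$$
\mathbb P(|\widehat b_h-b_h|\le U)\ge1-\alpha.\tag{5}
$$

*Remark 2.* Weights lie in $[0,1]$, as in Definition 3 of Li et al. (2024) and in their proofs. Thus (4) is their closed-form weight truncated to $[0,1]$. Without truncation, (1) and (2) are false (Example C.1). The outer inequality in (5) is misprinted as "$\le$" in their paper. The sign convention for $\widehat b_h$ plays no role below.

## 4 Theoretical Properties

**Summary.** Theorem 1 treats all plug-in weights at once and contains (1). Theorem 2 follows from it and contains (2).

**Assumption 1 (Coverage).** For some $\epsilon>0$, $\pi^*\ge\epsilon$ and $\mu^*\le\epsilon^{-1}$.

**Assumption 2 (Boundedness).** $|R_e|,|R_h|,|r_e|,|r_h|\le R_{\max}$, $\pi\ge\epsilon$ and $|\mu|\le\epsilon^{-1}$.

**Assumption 3 (Doubly robust specification).** Either $(r_e,r_h)=(r_e^*,r_h^*)$ or $(\pi,\mu)=(\pi^*,\mu^*)$.

*Remark 3.* These are the assumptions of Li et al. (2024) with one correction. They print a lower bound on $\mu$, but their variance lemma needs the upper bound matching Assumption 1. With only a lower bound, (1) is false (Example C.2).

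Put $K=3R_{\max}/\epsilon$. Theorems 1 and 2 use the assumptions only through the following facts, verified in Appendix A.1:

$$
\mathbb E\widehat\tau_e=\tau_e,\qquad \mathbb E\widehat\tau_h=\tau_e+b_h,\qquad |\psi_e|,\,|\psi_{h,1}|,\,|\psi_{h,2}|\le K.\tag{6}
$$

### 4.1 Properties of the Non-pessimistic Estimator

**Theorem 1 (MSE of a plug-in weight).** *Suppose Assumptions 1–3 hold. Let $B\ge0$ be any first-half statistic and let $v=\widehat w(B)$. For every $w\in[0,1]$,*

$$
\mathrm{MSE}(\widehat\tau_v)-\mathrm{MSE}(\widehat\tau_w)\le\mathbb E\big[\{(1-w)^2-(1-v)^2\}(B-b_h^2)\big]+\frac{64K^2}{n_{\min}^2}.
$$

Taking $B=\widehat b_h^2$ and $w=w^*$ gives (1), with remainder $576R_{\max}^2/(\epsilon^2n_{\min}^2)$. No variance is assumed to be bounded away from zero. Example C.3 shows that the order $n_{\min}^{-2}$ cannot be improved.

### 4.2 Robustness of the Pessimistic Estimator

**Theorem 2 (MSE of the pessimistic estimator).** *Suppose Assumptions 1–3 and (5) hold. For every $w\in[0,1]$,*

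$$
\mathrm{MSE}(\widehat\tau_{\widehat w_U})-\mathrm{MSE}(\widehat\tau_w)\le\mathbb E\big[(1-w)^2\{(|\widehat b_h|+U)^2-b_h^2\}\big]+\alpha b_h^2+\frac{64K^2}{n_{\min}^2}.
$$

Taking $w=w^*$ gives (2). Taking $w=1$ removes the first term. So the pessimistic estimator loses at most $\alpha b_h^2+64K^2/n_{\min}^2$ against the experimental estimator computed on the same half. This gives a quick route to the oracle property.

**Corollary 1 (Oracle property).** *In the setting of Theorem 2, let $n_{\min}\to\infty$. Suppose that $\mathrm{Var}(\widehat\tau_e)\ge cK^2/n_{\min}$ for a constant $c>0$, that $\alpha=o(1/n_{\min})$, and that $|b_h|\gg Kn_{\min}^{-1/2}$. Then $\mathrm{MSE}(\widehat\tau_{\widehat w_U})/\mathrm{MSE}(\widehat\tau_{w^*})\to1$.*

Corollary 3 of Li et al. (2024) asks for a shift larger by a factor $(\log n_{\min})^{1/6}$ and prescribes the order of $U$. It does not state our variance condition, although their Corollary 1 imposes a similar one.

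## 5 Extension to Sequential Decision Making

Theorems 1 and 2 hold unchanged when each observation is a trajectory of length $T$, provided (6) holds for some $K$. With value models bounded by $TR_{\max}$ and ratio models bounded by $\epsilon^{-1}$, a term-by-term bound on the sequential estimating functions gives $K=O(T^2R_{\max}/\epsilon)$. The remainder is then $O(T^4R_{\max}^2\epsilon^{-2}n_{\min}^{-2})$.

An appendix of Li et al. (2024) states, without proof, sequential analogues with remainder $O(T^2R_{\max}^2\epsilon^{-2}n_{\min}^{-3/2})$. Our bound recovers that order when $n_{\min}\ge T^4$. We do not claim it for smaller samples.

## A Proofs of the Theorems in Section 4

### A.1 Notation and an Auxiliary Lemma

For nonrandom $t\in[0,1]$, write:

- $\Delta=\widehat\tau_e-\widehat\tau_h$ and $\sigma^2=\mathrm{Var}(\Delta)$;
- $C(t)=\mathrm{Cov}(\widehat\tau_t,\Delta)$, $\widehat C(t)=\widehat{\mathrm{Cov}}(\widehat\tau_t,\Delta)$ and $Z(t)=C(t)-\widehat C(t)$;
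- $M(t)=\mathrm{MSE}(\widehat\tau_t)$.

The means in (6) come from the usual doubly robust calculation. Conditioning on the context gives

$$
\mathbb E\phi_a=\mathbb Er_e^*(a,S_e)+\mathbb E\Big[\Big(\frac{\pi^*(a|S_e)}{\pi(a|S_e)}-1\Big)(r_e^*-r_e)(a,S_e)\Big],
$$

$$
\mathbb Er_h(S_e)+\mathbb E\psi_{h,2}=\mathbb Er_h^*(S_e)+\mathbb E\big[(\mu-\mu^*)(S_h)\,(r_h^*-r_h)(S_h)\big],
$$

and both products vanish by Assumption 3. Each $|\psi|$ is at most $2R_{\max}+2R_{\max}/\epsilon$. This is at most $K$, because Assumption 1 forces $\epsilon\le1/2$. Hence (6) holds, and

$$
M(t)=\mathrm{Var}(\widehat\tau_t)+(1-t)^2b_h^2.\tag{7}
$$

**Lemma 1.** *Let $|X|\le K$ and $\mathrm{Var}(Y)<\infty$. The sample covariance of $k\ge2$ i.i.d. copies of $(X,Y)$ is unbiased and has variance at most $8K^2\,\mathrm{Var}(Y)/k$.*

### A.2 Proofs

**Proof of Theorem 1.** Condition on the first halves. Then $v$ is fixed, and by independence the conditional MSE of $\widehat\tau_v$ is $M(v)$. Put

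$$
\delta=v-w,\qquad \rho=(1-w)^2-(1-v)^2=2\delta(1-v)+\delta^2.
$$

The criterion (4) has derivative $2\widehat C(v)-2(1-v)B$ at $v$, and moving from $v$ toward $w$ cannot decrease it. Therefore

$$
2\delta\,\widehat C(v)\le2\delta(1-v)B\le\rho B.\tag{8}
$$

Expand the variance of $\widehat\tau_w=\widehat\tau_v-\delta\Delta$ in (7), apply (8), and complete the square:

$$
\begin{aligned}
M(v)-M(w)&=2\delta\,C(v)-\delta^2\sigma^2-\rho b_h^2\\
&\le\rho(B-b_h^2)+2\delta Z(v)-\delta^2\sigma^2\\
&\le\rho(B-b_h^2)+Z(v)^2/\sigma^2.
\end{aligned}\tag{9}
$$

Since $Z$ is affine and $v\in[0,1]$, we have $Z(v)^2\le Z(0)^2+Z(1)^2$. For $t\in\{0,1\}$, apply Lemma 1 to the two independent sample covariances that make up $\widehat C(t)$. In each, $X$ is a summand of $\widehat\tau_t$ and $Y$ is a summand of $\Delta$. By (3),

$$
\mathbb EZ(t)^2\le8K^2\Big[\frac{\mathrm{Var}(\psi_e-\psi_{h,1})}{m_e^3}+\frac{\mathrm{Var}(\psi_{h,2})}{m_h^3}\Big]\le\frac{32K^2\sigma^2}{n_{\min}^2}.\tag{10}
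$$

Take expectations in (9). They are well defined because $\rho B$ is bounded below by (8). The factor $\sigma^2$ cancels, which gives the theorem. If $\sigma=0$, then (10) gives $Z\equiv0$ almost surely, and the second line of (9) already suffices. ∎

**Proof of Theorem 2.** Apply Theorem 1 with $B=(|\widehat b_h|+U)^2$, and write

$$
\rho(B-b_h^2)=(1-w)^2(B-b_h^2)+(1-v)^2(b_h^2-B).
$$

The last term is always at most $b_h^2$, and it is nonpositive when $|\widehat b_h-b_h|\le U$. By (5), its mean is at most $\alpha b_h^2$. ∎

**Proof of Corollary 1.** Let $V=\mathrm{Var}(\widehat\tau_e)$. Since $C(1)^2\le V\sigma^2$, every $t$ satisfies

$$
M(t)=V-2(1-t)C(1)+(1-t)^2(\sigma^2+b_h^2)\ge V-\frac{C(1)^2}{\sigma^2+b_h^2}\ge\frac{Vb_h^2}{\sigma^2+b_h^2}.
$$

Together with the optimality of $w^*$ and Theorem 2 at $w=1$, this gives

$$
1\le\frac{\mathbb EM(\widehat w_U)}{M(w^*)}\le\Big(1+\frac{\sigma^2}{b_h^2}\Big)\Big(1+\frac{\alpha b_h^2+64K^2n_{\min}^{-2}}{V}\Big).
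$$

Both factors tend to one, because $\sigma^2\le10K^2/n_{\min}$ and $|b_h|\le2R_{\max}\le K$. ∎

## B Auxiliary Lemma

**Proof of Lemma 1.** The sample covariance is the average of $H_{ij}=\frac12(X_i-X_j)(Y_i-Y_j)$ over all pairs $i<j$. Each $H_{ij}$ has mean $\mathrm{Cov}(X,Y)$ and second moment at most $K^2\,\mathbb E(Y_i-Y_j)^2=2K^2\,\mathrm{Var}(Y)$. So any two terms have covariance at most $2K^2\,\mathrm{Var}(Y)$, and terms from disjoint pairs are independent. A given pair meets $2k-3$ pairs, itself included, which is a fraction $(2k-3)/\binom k2\le4/k$ of all pairs. ∎

*Remark 4.* Nothing changes if the sample covariances use the divisor $k$ in place of $k-1$. Write the middle expression of (10) as $8(a_e+a_h)$. The variance of $Z(t)$ is then at most $8\sum_j(1-1/m_j)a_j$, and its squared mean is at most $2\sum_ja_j/m_j$, where $j\in\{e,h\}$. So (10) still holds.

## C Additional Examples

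These examples are not needed for the proofs. They justify Remarks 2 and 3 and show that the remainder in Theorem 1 has the right order.

In all three, $S_e$ and $S_h$ have the same law, $\pi=\pi^*=1/2$, $r_h^*=0$, the reward models are correct, and $m_e=m_h=m$ is even. The experimental reward is $f(S_e)$ under treatment and $g(S_e)$ under control. Hence $\psi_e=f-g$, $\psi_{h,1}=f$ and $\psi_{h,2}=\mu R_h$.

The context $(\xi,\zeta,J)$ has independent coordinates. Here $\xi$ and $\zeta$ are uniform signs, and $\mathbb P(J=j)=2^{-j}$ for $j\ge1$. Each example has $b_h=0$.

**Example C.1 (The weight must be truncated).** Take $f=\xi$, $g=2^{-J^2}\xi$, $R_h=0$ and $\mu=1$. With probability at least $2^{-(j+1)m}$, all first-half experimental contexts have $J=j$ and their signs $\xi$ sum to zero. On this event $\widehat b_h=0$, and the criterion equals $(1-2^{-j^2}w)^2/(m-1)$. Its minimizer over $\mathbb R$ is $2^{j^2}$.

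The untruncated weight therefore has infinite second moment, and the resulting estimator has infinite MSE. Yet (1) is bounded above by a finite number. Taking $U=|\widehat b_h|$, which satisfies (5) here, refutes the untruncated version of (2) in the same way.

**Example C.2 (The model $\mu$ needs an upper bound).** Take $f=0$, $g=\xi$ and $\mu=2^{J/2}$, and let $R_h$ be an independent uniform sign. Then $\mathrm{Var}(\psi_{h,2})=\infty$, so $M(w)=\infty$ for $w<1$. Hence $w^*=1$, and the first term of (1) is nonpositive. However, $\widehat w<1$ whenever the first-half experimental signs $\xi$ are not all equal. So the excess MSE is infinite.

**Example C.3 (The order $n_{\min}^{-2}$ is attained).** Take $f=\xi+\zeta$, $g=\zeta$, $R_h=0$ and $\mu=1$. Then $M(w)=\{1+(1-w)^2\}/m$. Hence $w^*=1$, and the first term of (1) is nonpositive.

In terms of first-half sample moments, $1-\widehat w$ is the truncation to $[0,1]$ of $-s_{\xi\zeta}/(s_\zeta^2+m\widehat b_h^2)$, where $\widehat b_h$ is the sample mean of $\zeta$. By the central limit theorem, $\sqrt m\,(1-\widehat w)$ converges in law to $\max(N_1,0)/(1+N_2^2)$, for independent standard normal $N_1,N_2$. Fatou's lemma gives

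$$
\liminf_{m\to\infty}\ m^2\big\{\mathrm{MSE}(\widehat\tau_{\widehat w})-\mathrm{MSE}(\widehat\tau_{w^*})\big\}=\liminf_{m\to\infty}\ \mathbb E\big[m(1-\widehat w)^2\big]>0.
$$
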